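# The Price of Optimal Individual Convergence: Sharp Regret Bounds for Heavy-ball and Fixed-step Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing momentum gives the last iterate of Polyak's heavy-ball (HB) method the optimal rate $O(1/\sqrt t)$ on nonsmooth convex problems. Momentum methods, however, are usually justified by regret bounds, and it is natural to look for a schedule with both guarantees. We prove that none exists, and we determine the trade-off. Suppose that projected HB with arbitrary predetermined nonnegative parameters has last-iterate error at most $\phi/\sqrt t$ for all $t\le T$. Then its smallest possible regret is $\Theta(T/\phi^2)$ for $1\lesssim\phi\lesssim\sqrt{\log T}$, and $\Theta(\sqrt T\log T/\phi)$ for $\sqrt{\log T}\lesssim\phi\le\log T$. Thus the optimal rate forces linear regret, and a constant-factor change in accuracy moves the regret from $\sqrt{T\log T}$ to $T/\log T$. For unconstrained stochastic problems we treat every method that combines past gradients with predetermined real coefficients. There the smallest possible regret is $T^{3/2}e^{-\Theta(\phi^2)}$ for $1\lesssim\phi\lesssim\sqrt{\log T}$.

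## 1 Introduction

Two kinds of guarantee are common for gradient methods on nonsmooth convex problems. A regret bound holds for arbitrary data, and it yields a rate for the averaged output (Zinkevich, 2003). An *individual convergence* bound concerns a fixed objective, and it controls the last iterate. Projected subgradient descent (PSG) with the usual step size has the optimal regret $O(\sqrt T)$, but its individual rate is $\Theta(\log t/\sqrt t)$ (Shamir & Zhang, 2013; Harvey et al., 2019). If the guarantee must hold at every iteration, the best step sizes improve this only to $\Theta(\sqrt{\log t/t})$ (Kornowski & Shamir, 2026).

Tao et al. (2021) remove the logarithm by running the HB method of Polyak (1964) with momentum $\beta_t=t/(t+2)$. They stress that their argument departs from regret analysis, and they recommend the schedule for practice. The rate $1/\sqrt t$ cannot be improved, but two questions about the reach of their result remain.

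- Is giving up the regret bound necessary? One could try smaller momentum, restarts, or momentum on selected iterations only.
- If HB cannot have both guarantees, can a richer method, with several momentum terms, extrapolation or shrinkage?

We answer both questions by lower bounds and matching constructions. Let the individual error be at most $\phi/\sqrt t$ for all $t\le T$.

- For projected HB, the best regret is $\Theta(T/\phi^2)$ below a threshold $\phi\asymp\sqrt{\log T}$ and $\Theta(\sqrt T\log T/\phi)$ above it (Theorems 4 and 5). Any asymptotic acceleration over tuned PSG therefore costs almost linear regret. The lower bound uses exact subgradients and assumes no regularity of the schedule.
- For all unconstrained fixed-step methods with stochastic subgradients, the best regret below the threshold is $T^{3/2}e^{-\Theta(\phi^2)}$ (Theorems 7 and 8). In particular, no no-regret method of this kind has individual rate $o(\sqrt{\log t/t})$.

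The lower bounds are proved in Sections 3 and 4, and the constructions are analyzed in Appendix A.

## 2 Problem Statement and Related Work

Fix a horizon $T$, and let $\mathbf Q$ be the unit ball of $\mathbb R^d$ with $d\ge T$. Projected HB starts from $\mathbf w_0=\mathbf w_1=\mathbf 0$ and iterates
$$\mathbf w_{t+1}=P_{\mathbf Q}[\mathbf w_t-\alpha_t\mathbf g_t+\beta_t(\mathbf w_t-\mathbf w_{t-1})].\tag{1}$$

**Assumption 1.** *The parameters $\alpha_t,\beta_t\ge0$ are fixed before the run, possibly depending on $T$, and $\|\mathbf g_t\|\le1$.*

The individual error $E_t$ is the supremum of $f(\mathbf w_t)-\min_{\mathbf Q}f$ over convex functions $f$ and subgradient selections $\mathbf g(\cdot)$ of norm at most one, where $\mathbf g_t=\mathbf g(\mathbf w_t)$. A method is **$\phi$-accurate** if
$$E_t\le\phi/\sqrt t\qquad(1\le t\le T).$$
Since $E_1=1$, this requires $\phi\ge1$. The regret of the same iterates on linear losses is
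$$R_T=\sup_{\|\mathbf g_1\|,\dots,\|\mathbf g_T\|\le1}\ \sup_{\|\mathbf u\|\le1}\ \sum_{t=1}^T\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle .\tag{2}$$
Taking $\mathbf g_t=\mathbf e_t$, the standard basis vectors, shows that $R_T\ge\sqrt T$. Logarithms are natural, and all implied constants are absolute.

Optimal individual rates are also known for methods that query the gradient at a running average (Nesterov & Shikhman, 2015; Cutkosky, 2019; Li et al., 2022). The closest lower bounds are those of Li et al. (2022), for constant momentum with polynomial step sizes, and Kornowski & Shamir (2026), for arbitrary step sizes without momentum. Neither covers increasing momentum, for which the optimal rate is attainable, and neither concerns regret. Ma & Zhang (2026) allow arbitrary HB schedules, but study smooth objectives. A tension between regret and last-iterate convergence has also been observed in games (Golowich et al., 2020; Muthukumar et al., 2020).

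## 3 Regret and Individual Convergence of HB

We describe a schedule through the correspondence between momentum and averaging (Defazio, 2020; Sebbouh et al., 2021). Put $\tau_T=0$ and define, backwards in time,
$$\tau_t=\beta_t(1+\tau_{t+1}),\qquad \eta_t=\alpha_t(1+\tau_{t+1}),\qquad c_t=\frac1{1+\tau_t}.$$
For $k\le t$, let
$$c(k,t)=\sum_{j=k+1}^tc_j,\qquad h_{t,k}=\eta_k\Big(1-\prod_{j=k+1}^t(1-c_j)\Big).$$
Here $\eta_k=h_{T,k}$ is the eventual weight of $\mathbf g_k$, and $c(k,t)$ measures how much of that weight has arrived by time $t$. We say that HB is *at rest* at time $s$ if $\mathbf w_s=\mathbf w_{s-1}$.

**Lemma 1.** *If HB is at rest at time $s$, then $\mathbf w_t=\mathbf w_s-\sum_{k=s}^{t-1}h_{t,k}\mathbf g_k$ for as long as the right side stays in $\mathbf Q$. Moreover, $h_{t,k}$ is nondecreasing in $t$, and*
$$\tfrac12\eta_k\min\{1,c(k,t)\}\le h_{t,k}\le\eta_k\min\{1,c(k,t)\},\tag{3}$$
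$$h_{s,i}\,h_{t,k}\le h_{s,k}\,h_{t,i}\qquad(k<i<s\le t).\tag{4}$$

**Proof.** We have $\alpha_k=\eta_kc_{k+1}$ and $\beta_i=(1-c_i)c_{i+1}/c_i$. Hence $h_{j+1,k}-h_{j,k}=\alpha_k\beta_{k+1}\cdots\beta_j\ge0$, and unrolling (1) gives the first claim. The bounds (3) follow from $1-\sum c_j\le\prod(1-c_j)\le e^{-\sum c_j}$.

For (4), put $x=\prod_{j=k+1}^i(1-c_j)$ and $p_s=\prod_{j=i+1}^s(1-c_j)$. The right side minus the left side equals $\eta_k\eta_i(1-x)(p_s-p_t)\ge0$. ∎

The next lemma shows that an accurate method cannot respond quickly to its gradients. Its hard function adapts the construction of Harvey et al. (2019), which also underlies the bounds of Li et al. (2022) and Kornowski & Shamir (2026).

**Lemma 2.** *Suppose that $E_t\le\epsilon$ with $0<\epsilon<1/8$, and put $L=1/(8\epsilon)$. Define $y_k\in[0,h_{t,k}]$ for $k<t$ by*
$$Y_k:=\sum_{i=k}^{t-1}y_i=\min\Big\{L,\ \sum_{i=k}^{t-1}h_{t,i}\Big\}.$$
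*Then $\sum_ky_k^2\le4$. Furthermore, if $1\le N<t$ and $N+1/\epsilon<1/(264\epsilon^2)$, then*
$$\sum_{\ell=1}^N\frac{h_{t,t-\ell}}{\ell+1/\epsilon}\le33\epsilon .$$

**Proof.** We first show that $Z:=\sum_ky_k^2/(1+Y_k)\le16\epsilon$. Suppose not. Since $4\epsilon(1+L)<1$, there is $\theta\in(0,\frac12]$ with $4\epsilon<\theta^2Z<1/(1+L)$. In particular, $\theta^2\sum_ky_k^2<1$. Set
$$a_k=\frac{\theta y_k}{2(1+Y_k)},\qquad b_k=\frac{\theta y_k}{h_{t,k}}\quad\text{if }y_k>0 .$$
If $y_k=0$, take $a_k=0$ and choose $b_k\in(0,\frac12]$ small enough that $\sum_{k<t}b_k^2h_{t,k}^2\le1$. Put $b_t=0$ and
$$\mathbf v_i=\sum_{k<i}a_k\mathbf e_k-b_i\mathbf e_i,\qquad K=\{k<t:\eta_k>0\}\cup\{t\},\qquad f(\mathbf w)=\max_{i\in K}\langle\mathbf v_i,\mathbf w\rangle .$$
Since $\sum_ka_k^2\le\theta^2Z/4<1/4$, we have $\|\mathbf v_i\|\le1$. The oracle returns $\mathbf v_i$ for the smallest maximizing index.

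For $s\le t$, consider $\mathbf x_s=-\sum_{k<s}h_{s,k}\mathbf v_k$. Its $k$-th coordinate vanishes unless $k\in K$ and $k<s$, in which case
$$x_{s,k}=b_kh_{s,k}-a_k\sum_{k<i<s}h_{s,i}.$$
If $a_k>0$, then $\sum_{k<i<t}h_{t,i}\le Y_k$. By (4), the subtracted term is then at most $a_kY_kh_{s,k}/h_{t,k}\le b_kh_{s,k}/2$. Consequently
$$0<\tfrac12b_kh_{s,k}\le x_{s,k}\le b_kh_{t,k},$$
and $\mathbf x_s\in\mathbf Q$. The value $\langle\mathbf v_i,\mathbf x_s\rangle$ is the same for all $i\ge s$, and it is strictly smaller for $i\in K$ with $i<s$. So the oracle returns $\mathbf v_s$ at $\mathbf x_s$ when $s\in K$. When $s\notin K$, its answer is irrelevant because $\alpha_s=0$. By induction $\mathbf w_s=\mathbf x_s$, and
$$f(\mathbf w_t)-f(\mathbf 0)\ge\tfrac12\sum_ka_kb_kh_{t,k}=\theta^2Z/4>\epsilon .$$
This contradiction proves $Z\le16\epsilon$. It follows that $\sum_ky_k^2\le(1+L)Z\le4$.

Now let $X=\sum_ky_k/(t-k+1/\epsilon)$. By Cauchy–Schwarz and an exchange of sums,
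$$X^2\le Z\sum_{k<t}\frac{1+Y_k}{(t-k+1/\epsilon)^2}\le16\epsilon(\epsilon+2X),$$
so $X\le33\epsilon$. If $Y_{t-N}=L$, we would have $X\ge L/(N+1/\epsilon)>33\epsilon$. Hence $y_k=h_{t,k}$ for all $k\ge t-N$, which gives the last claim. ∎

A slow response, in turn, can be exploited. The adversary below drives the iterate between the two ends of a diameter. After the first trip it supplies gradients only while the iterate is on the costly side, and momentum does the rest of the work.

**Lemma 3.** *Let $n\ge1$, $\eta>0$ and $A\subseteq\{1,\dots,T-n\}$. Suppose that $\eta\le\eta_k\le2\eta$ and $c(k,k+n)<1$ for every $k\in A$. Then*
$$R_T\ge10^{-4}\Big(|A|-\frac{72T}{n\eta}\Big).$$

**Proof.** We use one coordinate, so the domain is $[-1,1]$. Put $s_1=1$. While $s_j<T$, let $s_{j+1}$ be the first $s\in(s_j,T]$ with
$$\eta\,|A\cap[s_j,s)|\;c(s_j,s)>\tfrac14,$$
or $T$ if there is none. Block $j$ is the interval $[s_j,s_{j+1})$, and its *weight* $m_j$ is the number of elements of $A$ in it. Every block except possibly the last satisfies
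$$\eta m_j\,c(s_j,s_{j+1})>\tfrac14 .\tag{5}$$

*Discarding light blocks.* Call a block light if $\eta m_j<4$, and heavy otherwise. Greedily cover $A$ by at most $T/n$ disjoint windows $[k,k+n)$ with $k\in A$. A light block satisfying (5) has $c(s_j,s_{j+1})>1/16$, so a window contains at most 15 such blocks. Counting the last block and two blocks that cross its ends, a window meets at most 18 light blocks. The light blocks therefore have total weight at most $72T/(n\eta)$.

*Selecting blocks.* Call block $j$ dominant if $m_i\le2m_j$ for every block $i$ with $j<i\le j+32$. From a block that is not dominant, we can move at most 32 places forward and at least double the weight. Thus every heavy block $j$ has a heavy dominant block $i\ge j$ with $m_j\le2^{-(i-j)/32}m_i$.

Since $\sum_{r\ge0}2^{-r/32}<47$, the heavy dominant blocks carry at least $1/47$ of the heavy weight. Select those whose indices lie in the best residue class modulo 34. Their total weight satisfies
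$$M\ge\frac1{1598}\Big(|A|-\frac{72T}{n\eta}\Big).$$
We may assume that $M>0$.

*The losses.* At the times of $A$ in the selected blocks, play $g_t=+1$ in the first block, $g_t=-1$ in the second, and so on alternately. At all other times play $g_t=0$.

Suppose that a selected block $j$ with sign $+1$ starts at rest at $x\in\{0,1\}$. By (3) and the minimality of $s_{j+1}$, we have $w_t\in[x-\frac12,x]$ throughout the block. If another selected block follows, then (5) and dominance give
$$c(s_{j+1},s_{j+33})\ge\frac{32}{8\eta m_j}=\frac4{\eta m_j}.$$
By (3), the unprojected displacement at time $s_{j+33}$ is at least $\frac12\eta m_j\min\{1,4/(\eta m_j)\}=2$. The trajectory is nonincreasing, so the projected iterate has reached $-1$ by that time, and it stays there. The next selected block thus starts at rest at $-1$, and the argument repeats with the signs reversed.

Let $m$ be the weight of the first selected block. Against $u=0$, the regret is at least $(M-m)/2-m/2$. If we instead play only the first selected block, the regret against $u=-1$ is at least $m/2$. Adding the first bound to twice the second gives $R_T\ge M/6$. ∎

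**Theorem 4.** *Let $T$ exceed an absolute constant, and let HB (1) be $\phi$-accurate.*

*(a) If $\phi\le\frac1{300}\sqrt{\log T}$, then $R_T=\Omega(T/\phi^2)$.*

*(b) If $\phi\le\log T$, then $R_T=\Omega(\sqrt T\log T/\phi)$.*

**Proof.** Put $n=\lceil T^{3/4}\rceil$ and $N=\lfloor T^{4/5}\rfloor$. In both cases, Lemma 2 applies with $\epsilon=\phi/\sqrt t$ and gives
$$\sum_{\ell=1}^N\frac{h_{t,t-\ell}}{\ell+\sqrt T}\le\frac{33\phi}{\sqrt t}\qquad(T^{9/10}\le t\le T).\tag{6}$$

(a) Let $\epsilon=\phi/\sqrt T$ and $L=1/(8\epsilon)$. We must have $\sum_{k<T}\eta_k\ge L$. Otherwise, on $f(\mathbf w)=-2\epsilon\langle\mathbf e_1,\mathbf w\rangle$, the first coordinate stays below $1/4$ and the final error exceeds $\epsilon$.

Call $k\in[T^{9/10},T-N]$ *fast* if $c(k,k+n)\ge1$. For a fast $k$, (3) gives $h_{k+\ell,k}\ge\eta_k/2$ for $n\le\ell\le N$. Also $\sum_{\ell=n}^N(\ell+\sqrt T)^{-1}\ge(\log T)/21$ for large $T$. Summing (6) over $t$, we obtain
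$$\frac{\log T}{42}\sum_{k\text{ fast}}\eta_k\le66\phi\sqrt T .$$
By the assumption on $\phi$, it follows that $\sum_{k\text{ fast}}\eta_k\le L/4$.

Take the numbers $y_k\le\eta_k$ of Lemma 2 at $t=T$. They satisfy $\sum y_k=L$ and $\sum y_k^2\le4$, and $y_k\in\{0,\eta_k\}$ with at most one exception. Discard the following indices.

- The fast indices, which contribute at most $L/4$ to $\sum y_k$.
- The exceptional index and those outside $[T^{9/10},T-N]$. By Cauchy–Schwarz, they contribute at most $2\sqrt{3T^{9/10}}\le L/4$.
- Those with $y_k>32/L$ and those with $y_k<L/(8T)$. Each group contributes at most $L/8$.

The remaining indices contribute at least $L/4$, and they satisfy $y_k=\eta_k$ and $c(k,k+n)<1$. Group them by the ranges $\eta_k\in(2^{4-i}/L,\,2^{5-i}/L]$ for $i\ge0$. If $A$ is the largest group, then $|A|\cdot64/L\ge L/4$, so $|A|\ge T/(2^{14}\phi^2)$.

Apply Lemma 3 with $\eta=\min_{k\in A}\eta_k\ge L/(8T)$. The subtracted term is $O(\phi T^{3/4})=o(T/\phi^2)$, which proves (a).

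(b) We may assume that $R:=R_T\le T^{3/5}$. For $n\le\ell\le N$, put $S_\ell=\sum_{i=1}^\ell\eta_{T-i}$. Play $\mathbf g_t=(3R/\ell)\mathbf e_1$ for $T-\ell\le t<T$, and zero otherwise. If $S_\ell\le\ell/(6R)$, the first coordinate never falls below $-1/2$, and the regret against $-\mathbf e_1$ is at least $3R/2$. This is impossible, so $S_\ell>\ell/(6R)$. Summation by parts in (6) at $t=T$ yields
$$\frac{33\phi}{\sqrt T}\ge\sum_{\ell=n}^N\frac{S_\ell}{(\ell+\sqrt T)(\ell+1+\sqrt T)}\ge\frac{\log T}{126R}.\qquad∎$$

Both bounds are attained, as we prove in Appendix A.1.

**Theorem 5.** *Let $T$ exceed an absolute constant.*

*(a) If $22\le\phi\le\log T$, some $\phi$-accurate schedule has $R_T=O(T/\phi^2)$.*

*(b) If $2\sqrt{\log T}\le\phi\le\log T$, some $\phi$-accurate schedule with $\beta_t\equiv0$ has $R_T=O(\sqrt T\log T/\phi)$.*

These theorems have three consequences for the choice of momentum.

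- Every schedule with $E_t=O(1/\sqrt t)$ has $R_T=\Omega(T)$. No retuning of the non-adaptive method of Tao et al. (2021) keeps its rate and makes it no-regret, even if $\beta_t>1$ is allowed.
- Every schedule with $E_t=o(\sqrt{\log t/t})$ has $R_T=\omega(T/\log T)$. A regret budget as generous as $T^{0.99}$ buys at most a constant factor over tuned PSG.
- The proof of Theorem 4(b) uses only the error at time $T$. Hence $R_T=O(\sqrt T)$ forces $E_T=\Omega(\log T/\sqrt T)$, even when the horizon is known.

## 4 Extension to General Fixed-step Methods

We now remove the projection and consider every method of the form
$$\mathbf w_t=-\sum_{k<t}h_{t,k}\mathbf g_k,\tag{7}$$
where $H=(h_{t,k})$ is an arbitrary strictly lower triangular real matrix. This class contains HB, Nesterov momentum, dual averaging, and methods with any number of momentum terms. As before, $\mathbf w_t$ is the point at which the gradient is taken.

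In this section, $E_t$ is the supremum of $\mathbb Ef(\mathbf w_t)-\min f$ over convex $f:\mathbb R^d\to\mathbb R$ with a minimizer in the unit ball, and over oracles with $\|\mathbf g_t\|\le1$ and $\mathbb E[\mathbf g_t\mid\mathbf g_1,\dots,\mathbf g_{t-1}]\in\partial f(\mathbf w_t)$. The definitions of $\phi$-accuracy and $R_T$ are unchanged, and again $\phi\ge1$ and $R_T\ge\sqrt T$. Since the iterates are unconstrained, the regret can be superlinear.

Lemma 2 relied on the signs of the coefficients. We replace it by a bound on the matrices $G_\lambda=H(I+\lambda H)^{-1}$.

**Lemma 6.** *Let (7) be $\phi$-accurate, and let $64\phi^2\le t_0<t\le T$. For any numbers $\lambda_k\in(0,1]$,*
$$\sum_{t_0<k<t}\lambda_k\,G_{\lambda_k}(t,k)^2\le\frac{8\phi}{\sqrt t}.$$

**Proof.** Let $\rho(\mathbf w)^2=\sum_k\lambda_k\langle\mathbf e_k,\mathbf w\rangle^2$, with any unspecified $\lambda_k$ equal to one. Let $f=\rho^2/2$ where $\rho\le1/2$, and $f=\rho/2-1/8$ elsewhere. This function is convex and $\frac12$-Lipschitz, and it is minimized at the origin. At each time $k>t_0$, the oracle adds $\xi_k\mathbf e_k$ to the gradient, where the $\xi_k$ are independent and uniform on $\{\pm\frac12\}$.

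We have $\mathbf w_s=\mathbf 0$ for $s\le t_0$. Let $s>t_0$, and suppose that $\rho(\mathbf w_r)\le1/2$ for all $r<s$. Then the recursion is linear up to time $s$, and
$$\mathbf w_s=-\sum_{t_0<k<s}\xi_k\,G_{\lambda_k}(s,k)\,\mathbf e_k .$$
In particular, $f(\mathbf w_s)$ is deterministic. Accuracy gives $f(\mathbf w_s)\le\phi/\sqrt s\le1/8$, so $\rho(\mathbf w_s)\le1/2$ and the induction continues. The claim is the inequality $f(\mathbf w_t)\le\phi/\sqrt t$. ∎

**Theorem 7.** *There is an absolute constant $C$ such that every $\phi$-accurate method (7) satisfies*
$$R_T\ge T^{3/2}e^{-C\phi^2}.$$

**Proof.** Put $J=\lceil10^6\phi^2\rceil$ and $R=R_T$. We show that $R\ge2^{-8J}T^{3/2}$. Since $R\ge\sqrt T$, we may assume that $T>2^{8J}$.

Choose $t_0\in[2^J,2^{J+1})$ such that $2^J$ divides $T-t_0$. Bisect $B_0=(t_0,T]$ repeatedly, obtaining $2^j$ blocks at each level $j=0,\dots,J$. For a block $B$, let $H_B$ be the corresponding principal submatrix, and let $N_B=\|H_B\|_F$ be its Frobenius norm. We bound the quantities
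$$X_j=2^{-j/2}\sum_{B\text{ at level }j}\sqrt{N_B}$$
from above using noise, and from below using a small regret.

*Upper bound.* For a block $B$ at a level $j<J$, let $B^-$ and $B^+$ be its earlier and later halves. Let $C_B$ be the submatrix of $H$ with rows $B^+$ and columns $B^-$, and put $d_B=N_B-(N_{B^-}^2+N_{B^+}^2)^{1/2}$. At level $J$, put $C_B=H_B$ and $d_B=N_B$. In both cases $d_B\le N_B$ and $d_BN_B\le\|C_B\|_F^2$. With $\lambda_B=1/(1+N_B)$, this gives
$$d_B\le1+\lambda_B\|C_B\|_F^2 .$$

Let $G^B$ be the submatrix of $G_{\lambda_B}$ in the same position as $C_B$. Block triangular inversion gives
$$C_B=(I+\lambda_BH_{B^+})\,G^B\,(I+\lambda_BH_{B^-})$$
at levels $j<J$, and $C_B=G^B(I+\lambda_BH_B)$ at level $J$. Hence $\|C_B\|_F\le4\|G^B\|_F$.

For each $t\in B_0$, apply Lemma 6 with $\lambda_k=\lambda_B$, where $B$ is the smallest block containing both $k$ and $t$. Summing over $t$ gives $\sum_B\lambda_B\|G^B\|_F^2\le16\phi\sqrt T$. Therefore
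$$\sum_Bd_B\le2^{J+1}+256\phi\sqrt T\le W:=257\phi\sqrt T .$$

Let $M_j$ be the sum of $\min\{N_{B^-},N_{B^+}\}$ over the blocks at level $j$. Since $\sqrt{a^2+b^2}\le a+b-\frac12\min\{a,b\}$ for $a,b\ge0$, telescoping over the levels gives
$$N_{B_0}+\tfrac12\sum_{j<J}M_j\le W.$$
The larger of $N_{B^-}$ and $N_{B^+}$ is at most $N_B$, so Cauchy–Schwarz gives $\sqrt2X_{j+1}\le X_j+\sqrt{M_j}$. Summing over $j$ and using Cauchy–Schwarz again,
$$(\sqrt2-1)\sum_{j=1}^JX_j\le\sqrt{N_{B_0}}+\sum_{j<J}\sqrt{M_j}\le2\sqrt{JW}.\tag{8}$$

*Lower bound.* Let $\kappa=8\phi/\sqrt T$, and run the method on $f(w)=\kappa|w-1|$ in one coordinate. At each time up to $t_0$, the oracle independently returns a subgradient divided by $\kappa$ with probability $\kappa$, and zero otherwise. Afterwards it is exact.

With probability at least $1-\kappa t_0\ge1/2$, the first $t_0$ answers vanish. On this event the trajectory is deterministic, so accuracy gives $\kappa|w_t-1|\le2\phi/\sqrt t$. Thus $w_t\ge1/2$ for $t\ge T/4$. Taking $u_t=\operatorname{sign}w_t$ and $v_t=-g_t/\kappa$ gives vectors $u,v\in[-1,1]^T$, supported on $B_0$, with
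$$u^\top Hv\ge\frac T{4\kappa}.\tag{9}$$

The regret bound against the origin implies $y^\top Hy\ge-R\|y\|_\infty^2$ for every $y\in\mathbb R^T$. Fix a level $j$, put $P_B=|B|N_B+R$, and write $u_B,v_B$ for restrictions to $B$. If $B'$ precedes $B$, the choice $y=au_B+bv_{B'}$ shows that
$$a^2P_B+ab\,u_B^\top Hv_{B'}+b^2P_{B'}\ge0\qquad\text{for all }a,b\in\mathbb R.$$
Hence $u_B^\top Hv_{B'}\le2\sqrt{P_BP_{B'}}$. Also $u_B^\top Hv_B\le P_B$. Because $H$ is lower triangular, adding these inequalities gives
$$u^\top Hv\le\Big(\sum_{B\text{ at level }j}\sqrt{P_B}\Big)^2\le\big(\sqrt T\,X_j+2^J\sqrt R\big)^2 .\tag{10}$$

Suppose that $R\le T/(16\kappa4^J)$. Then (9) and (10) give $X_j\ge1/(4\sqrt\kappa)$ at every level. By (8), $J\le374\kappa W<10^6\phi^2$, a contradiction. So $R>T^{3/2}/(128\phi4^J)\ge2^{-8J}T^{3/2}$. ∎

The dependence on $\phi$ is again of the right order, as we prove in Appendix A.2.

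**Theorem 8.** *Let $\phi\ge3$ and $m=\lfloor e^{\phi^2/4}\rfloor$. The method*
$$\mathbf z_t=-\frac1{\phi\sqrt t}\sum_{k<t}\mathbf g_k,\qquad \mathbf w_t=\frac{(t-1)\mathbf w_{t-1}+m\mathbf z_t}{t-1+m}\tag{11}$$
*is $\phi$-accurate for every horizon, and $R_T\le T^{3/2}e^{-\phi^2/4}+\phi\sqrt T$.*

We add two comments on Theorems 7 and 8.

- Every fixed-step method with the optimal stochastic individual rate has regret $\Omega(T^{3/2})$. This includes the non-adaptive anytime method of Li et al. (2022). Any regret bound $O(T^{3/2-a})$ with fixed $a>0$ forces $\phi=\Omega(\sqrt{a\log T})$.
- For $m=1$, (11) is the double averaging of Nesterov & Shikhman (2015). For general $m$ it uses the polynomial-decay weights of Shamir & Zhang (2013), which correspond to momentum $(t-1)/(t+m)$. Reducing the leading term of the regret by a factor $m$ costs a factor of order $\sqrt{\log m}$ in accuracy, and no choice of coefficients does better.

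## 5 Conclusion

With predetermined parameters, optimal individual convergence is incompatible with sublinear regret. For projected HB the trade-off has a jump at accuracy $\sqrt{\log T/t}$, and for unconstrained fixed-step methods it is exponential in $\phi^2$.

The bounds are worst-case statements in dimension $d\ge T$, and we have not optimized the constants. Theorem 7 uses noise whose distribution changes with time, and we do not know whether it holds for exact subgradients. Parameters that depend on the observed gradients, such as the adaptive step size of Tao et al. (2021), are outside the scope of both lower bounds.

## A Supplementary Material

Throughout the appendix, $\mathbf w^*$ is a minimizer of norm at most one, and we normalize $f(\mathbf w^*)=0$.

### A.1 Proof for Theorem 5

We begin with the suffix argument of Shamir & Zhang (2013), in the weighted form used by Kornowski & Shamir (2026). Suppose that PSG runs from time $s$ with nonincreasing steps $\alpha_k>0$. Let $F_j$ be the $\alpha$-weighted average of $f(\mathbf w_j),\dots,f(\mathbf w_t)$. The standard PSG estimate is
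$$F_j-f(\mathbf u)\le\frac{\|\mathbf w_j-\mathbf u\|^2+\sum_{k=j}^t\alpha_k^2}{2\sum_{k=j}^t\alpha_k}\qquad(\mathbf u\in\mathbf Q).\tag{12}$$
In particular, $F_j-f(\mathbf w_j)\le\alpha_j/2$. Since $(F_{j+1}-F_j)\sum_{k=j+1}^t\alpha_k=\alpha_j(F_j-f(\mathbf w_j))$, we obtain
$$f(\mathbf w_t)\le F_s+\sum_{j=s}^{t-1}\frac{\alpha_j^2}{2\alpha_t(t-j)}.\tag{13}$$

(b) Take $\beta_t=0$ and $\alpha_t=\kappa/\sqrt t$, where $\kappa=\phi/(4\log T)$. By (12) and (13) with $s=1$,
$$\sqrt t\,f(\mathbf w_t)\le\frac1{2\kappa}+\frac{3\kappa}2(1+\log T)\le\phi .$$
On a domain of diameter two, the bound of Zinkevich (2003) is $R_T\le2/\alpha_T+\frac12\sum_t\alpha_t$. This is $O(\sqrt T\log T/\phi)$.

(a) We first run a restarted version of the schedule of Tao et al. (2021). For $s=1,2,4,\dots$ and $s\le t<2s$, put
$$\alpha_t=\frac1{(t+2)\sqrt s},\qquad\beta_s=0,\qquad\beta_t=\frac t{t+2}\quad(t>s).$$
For the analysis, continue each epoch by one virtual step at $t=2s$. Within an epoch, let $\mathbf z_s=\mathbf w_s$ and $\mathbf z_t=\mathbf w_t+t(\mathbf w_t-\mathbf w_{t-1})$ for $t>s$.

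The vector $\boldsymbol\nu=\mathbf z_t-\mathbf g_t/\sqrt s-\mathbf z_{t+1}$ is $t+2$ times the projection residual in (1), so it lies in the normal cone of $\mathbf Q$ at $\mathbf w_{t+1}$. Hence
$$\langle\boldsymbol\nu,\mathbf z_{t+1}-\mathbf w^*\rangle=\langle\boldsymbol\nu,\mathbf w_{t+1}-\mathbf w^*\rangle+(t+1)\langle\boldsymbol\nu,\mathbf w_{t+1}-\mathbf w_t\rangle\ge0,$$
and so $\|\mathbf z_{t+1}-\mathbf w^*\|\le\|\mathbf z_t-\mathbf g_t/\sqrt s-\mathbf w^*\|$. This is the argument of Lemma 2 of Tao et al. (2021). We use only the inequality, and not the projection identity stated there, because $\mathbf z_{t+1}$ can lie outside $\mathbf Q$.

By convexity, $\langle\mathbf g_t,\mathbf z_t-\mathbf w^*\rangle$ is at least $f(\mathbf w_s)$ for $t=s$, and at least $(t+1)f(\mathbf w_t)-tf(\mathbf w_{t-1})$ for $t>s$. Squaring the distance inequality and summing gives
$$(t+1)f(\mathbf w_t)\le sf(\mathbf w_s)+2\sqrt s+\frac{s+1}{2\sqrt s}\le sf(\mathbf w_s)+3\sqrt s\qquad(s\le t\le2s).$$
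By induction, $sf(\mathbf w_s)\le8\sqrt s$ at the start of every epoch. Therefore $f(\mathbf w_t)\le11/\sqrt t$ for all $t$.

At time $T_0=\lceil484T/\phi^2\rceil\le T$, switch to $\beta_t=0$ and $\alpha_t=T^{-3/4}$. For $T_0\le t\le T$ and large $T$, (12) and (13) give
$$f(\mathbf w_t)\le f(\mathbf w_{T_0})+\frac{2+\log T}{2T^{3/4}}\le\frac\phi{\sqrt T}.$$
The regret is at most $2T_0$ before the switch and $O(T^{3/4})$ after it, for a total of $O(T/\phi^2)$. ∎

### A.2 Proof for Theorem 8

Fix $t$. Let $A_k=\phi\sqrt k$ for $k\le t$. For the analysis only, set $A_{t+1}=A_t$ and $\mathbf z_{t+1}=-A_{t+1}^{-1}\sum_{k\le t}\mathbf g_k$. The increments $\delta_k=A_{k+1}-A_k$ are nonnegative and nonincreasing. Expanding $\mathbf g_k=A_k\mathbf z_k-A_{k+1}\mathbf z_{k+1}$ and using Young's inequality gives, for every $\mathbf u$,
$$2\langle\mathbf g_k,\mathbf z_k-\mathbf u\rangle\le A_k\|\mathbf z_k-\mathbf u\|^2-A_{k+1}\|\mathbf z_{k+1}-\mathbf u\|^2+\delta_k(\|\mathbf u\|^2-\|\mathbf z_{k+1}\|^2)+\frac1{A_k}.\tag{14}$$

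*Weights.* Write $(k)_j=k(k+1)\cdots(k+j-1)$, with $(k)_0=1$, and let $\tau_k=(k-1)/m$. By (11),
$$\mathbf z_k=\mathbf w_k+\tau_k(\mathbf w_k-\mathbf w_{k-1}),\qquad\mathbf w_t=\sum_{k\le t}\pi_k\mathbf z_k,\qquad\text{where }\sum_{i\le k}\pi_i=\frac{(k)_m}{(t)_m}.$$
For $0\le k<t$, define
$$v_k=\frac{1-(k)_m/(t)_m}{t-k}=\frac1{(t)_m}\sum_{j=0}^{m-1}(k)_j\,(t+j+1)_{m-j-1},$$
and put $v_t=v_{t-1}$ and $r_k=v_k-v_{k-1}$. Then $v_0=1/t$ and
$$v_k-(t-k+1)r_k=v_{k-1}-(t-k)r_k=\pi_k\ge0 .\tag{15}$$
Since $(k)_j-(k-1)_j=j\,(k)_{j-1}$, we have $r_k\ge0$ and $kr_{k+1}\le(k+m-1)r_k$. The latter says that $r_{k+1}\tau_{k+1}\le r_k(1+\tau_k)$.

*Accuracy.* We use a moving comparator, an idea of Zamani & Glineur (2023) extended to stochastic problems by Liu & Zhou (2024). Define $\mathbf u_k$ by
$$v_k\mathbf u_k=v_0\mathbf w^*+\sum_{i\le k}r_i\mathbf z_i .$$
Substitute $\mathbf z_i=(1+\tau_i)\mathbf w_i-\tau_i\mathbf w_{i-1}$. The inequality $r_{i+1}\tau_{i+1}\le r_i(1+\tau_i)$ shows that this expresses $\mathbf u_k$ as a convex combination of $\mathbf w^*,\mathbf w_1,\dots,\mathbf w_k$. With $\zeta_i=(1+\tau_i)f(\mathbf w_i)-\tau_if(\mathbf w_{i-1})$, convexity therefore gives
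$$v_kf(\mathbf u_k)\le\sum_{i\le k}r_i\zeta_i,\qquad\mathbb E\langle\mathbf g_k,\mathbf z_k-\mathbf u_k\rangle\ge\mathbb E[\zeta_k-f(\mathbf u_k)].$$
By (15),
$$\mathbb E\sum_kv_k\langle\mathbf g_k,\mathbf z_k-\mathbf u_k\rangle\ge\mathbb E\sum_k\pi_k\zeta_k=\mathbb Ef(\mathbf w_t).$$

Now sum (14) with $\mathbf u=\mathbf u_k$ and weights $v_k$. The distance terms telescope to at most $v_0A_1$, because $v_k\|\mathbf z_k-\mathbf u_k\|^2\le v_{k-1}\|\mathbf z_k-\mathbf u_{k-1}\|^2$. For the remaining terms, use $v_k\|\mathbf u_k\|^2\le v_0+\sum_{i\le k}r_i\|\mathbf z_i\|^2$. We have $\mathbf z_1=\mathbf 0$ and $\delta_t=0$. For $2\le i\le t$, the total coefficient of $\|\mathbf z_i\|^2$ is
$$r_i\sum_{k=i}^{t-1}\delta_k-v_{i-1}\delta_{i-1}\le-\delta_{i-1}\pi_i\le0 .$$
Consequently
$$\mathbb Ef(\mathbf w_t)\le\frac\phi{2\sqrt t}+\frac1{2\phi}\sum_{k=1}^t\frac{v_k}{\sqrt k}.$$
Since $v_k\le\min\{1,\,m/t,\,1/(t-k)\}$, we have $\sum_{k=1}^tv_k\le2+\log m$. Splitting at $k=t/2$ gives $\sum_kv_k/\sqrt k\le\sqrt2(4+\log m)/\sqrt t$. For $\phi\ge3$ this is at most $\phi^2/\sqrt t$, so $\mathbb Ef(\mathbf w_t)\le\phi/\sqrt t$.

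*Regret.* Summing (14) with $t=T$ and a fixed $\mathbf u$ in the unit ball gives $\sum_k\langle\mathbf g_k,\mathbf z_k-\mathbf u\rangle\le\phi\sqrt T$. For the actual sequence (11),
$$\|\mathbf z_{k+1}-\mathbf z_k\|\le\frac3{2\phi\sqrt k}\le\sqrt k-\sqrt{k-1},$$
so $\|\mathbf z_t-\mathbf z_k\|\le(t-k)/\sqrt{t-1}$ for $k<t$. Moreover,
$$\sum_k\pi_k(t-k)=\sum_{k<t}\frac{(k)_m}{(t)_m}=\frac{t-1}{m+1}.$$
Thus $\|\mathbf w_t-\mathbf z_t\|\le\sqrt t/(m+1)$. Replacing $\mathbf z_t$ by $\mathbf w_t$ adds at most $T^{3/2}/(m+1)\le T^{3/2}e^{-\phi^2/4}$ to the regret. ∎
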